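# Which causal structures can overlapping datasets establish?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as ION combine causal information from datasets with overlapping variables, assuming only that the overlaps connect the datasets. We ask what a given pattern of overlaps makes it possible to learn. Let $K$ be a connected causal graph whose variables are spread over several datasets, each variable being measured in just one. We determine exactly when the independence relations within the datasets can entail that $K$ is the true structure on its variables, if each dataset may record further variables of its own. The criterion can be checked in polynomial time. It requires of the overlaps only that they be connected, and that no single variable separate the datasets involved. Consequently, a ring in which each dataset shares one variable with each neighbor can establish every such graph that any pattern of overlaps can. These graphs include every polytree, however its variables are scattered around the ring.

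## 1 Introduction

Separate studies can reveal a causal connection that none of them measures. If one study finds $x\to a\to y$ and another finds $x\to b\to y$, then $a$ and $b$ must be adjacent [4][6]. The ION algorithm of Tillman, Danks and Glymour [1] is designed to extract all such consequences. It assumes that any two datasets are linked by a sequence of overlaps, which its authors note is weaker than requiring every two datasets to overlap. It is not clear what the weaker assumption allows one to learn. One might expect direct causes to be discoverable only between datasets that overlap, and richer structures to need larger overlaps.

More formally, fix variable sets $V_1,\dots,V_n$ and a DAG $K$ on variables that each belong to only one set. Each study may record additional variables of its own, but the overlaps may not change. Our question is: for which overlaps and which $K$ could the results of the studies entail that $K$ is correct?

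To our knowledge, this question has not been addressed. The successors of ION [2][3][4] compute the structures consistent with a given input. Danks [5] gives rules for excluding edges between variables that are never jointly measured. Tsamardinos, Triantafillou and Lagani [6] predict dependences between such variables from two datasets with common variables. Schkoda et al. [7] determine edges when two datasets differ in one variable each. Mayo-Wilson [8] and Budroni, Miklin and Chaves [9] show that limited marginals leave certain structures indistinguishable.

We give a necessary and sufficient condition, and it contradicts both expectations above. No adjacency can ever be entailed across a single separating variable. In the absence of one, neither the sizes of the overlaps nor the distances between datasets matter. The proof uses two older ideas: detecting ancestry with a pair of independent causes, as in Y-structures [10][11], and labeling vertices by means of a graph with few endomorphisms [12].

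## 2 Certifying a causal structure

### 2.1 Formal preliminaries

A *design* is a list of nonempty finite variable sets $V_1,\dots,V_n$ with union $\mathbf V$. We identify datasets with their indices. A variable is *private* if it lies in exactly one set, and *shared* otherwise. The design is *connected* if any two datasets are joined by a sequence in which consecutive datasets share a variable. Two datasets are *joined without $z$* if these shared variables can all be chosen different from $z$. Otherwise $z$ *separates* them.

A *structure* is a DAG whose nodes include $\mathbf V$; its other nodes are *hidden*. A variable $u$ is a *direct cause* of $v$ if some directed path from $u$ to $v$ has only hidden interior nodes. Two structures *agree* if they have the same d-separation relations within each $V_r$. Under the Markov and Faithfulness conditions, data generated by $H$ determine exactly these relations. The set **Output** that ION is specified to return consists of the partial ancestral graphs (PAGs) over $\mathbf V$ of the structures that agree with $H$.

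We write $x\leadsto y$ if $x$ is an ancestor of $y$, allowing $x=y$, and $x\perp y\mid Z$ for d-separation. Two nodes are *dependent* if they have a common ancestor. A *walk* may repeat nodes. Collider status refers to occurrences on the walk, and endpoints are non-colliders. A *trek* is a walk without colliders. Each node of a trek is dependent on both ends and is an ancestor of at least one.

We use the following standard facts [13][14][15].

**(F1)** For distinct $x,y\notin Z$, the following are equivalent:

- $x$ and $y$ are d-connected given $Z$;
- they are joined by an *open* walk, whose colliders are in $Z$ and whose non-colliders are not;
- they are joined by an *admissible* walk, whose colliders are ancestors of $Z\cup\{x,y\}$ and whose non-colliders are not in $Z$.

Every node on a d-connecting path is an ancestor of $Z\cup\{x,y\}$.

**(F2)** An *inducing path* between $x$ and $y$ relative to $A$ is a path whose interior non-colliders lie outside $A$ and whose colliders are ancestors of $x$ or $y$. If one exists, no subset of $A\setminus\{x,y\}$ d-separates $x$ and $y$. If none exists, the ancestors of $\{x,y\}$ in $A\setminus\{x,y\}$ do. Adjacency in the PAG means that one exists relative to $\mathbf V$.

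**(F3)** The *canonical DAG* $H_A$ is formed on $A$ from the pairs $x,y$ joined by an inducing path relative to $A$. It has $x\to y$ if $x\leadsto y$ in $H$, and a new hidden root with children $x,y$ if neither is an ancestor of the other. It has the same d-separation and ancestor relations on $A$ as $H$.

**(F4)** Suppose that every collider-free path between two nodes of $A$ with no interior node in $A$ is directed. Then the DAG on $A$ that records these paths as edges has the same d-separation relations on $A$ as the original DAG.

We also use a consequence of (F1).

**(F5)** Let $U$ be the set of nodes with a directed path to $y$ avoiding $Z$, including $y$. If no node of $U$ is an ancestor of $Z\cup\{x\}$, then $x\perp y\mid Z$.

Indeed, an open walk from $y$ to $x$ begins with a trek to a node of $Z\cup\{x\}$, and the source of that trek is in $U$.

### 2.2 Formal statement of the criterion

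Let $K$ be a DAG on a set $W$ of private variables, called *targets*. Write $\delta(w)$ for the dataset containing $w$, and $W_r=W\cap V_r$.

A structure $H$ **certifies** $K$ if every structure $G$ that agrees with $H$ has two properties:

1. A target $u$ is a direct cause of a target $v$ in $G$ exactly when $u\to v$ is in $K$.
2. Targets that are nonadjacent in $K$ are nonadjacent in the PAG of $G$.

In particular, every PAG in **Output** then contains $K$ as a fully oriented induced subgraph. A design **can certify** $K$ if some structure certifies $K$ after finitely many private variables have been added to the datasets.

**Theorem 2.1 (criterion).** *Suppose that the skeleton of $K$ is connected and that the targets do not all lie in one dataset. The design can certify $K$ if and only if the following hold.*

- **(C1)** *The design is connected.*
- **(C2)** *No variable separates two datasets that contain targets.*
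- **(C3)** *Every nonadjacent pair of $K$ is d-separated in $K$ by a subset of some $W_r$.*
- **(C4)** *For every edge $u\to v$ of $K$, some subset of $W_{\delta(u)}$ d-separates $u$ and $v$ in $K$ with that edge deleted.*

*When these hold, the certifying structure can be chosen of polynomial size and without hidden variables, and so that every structure agreeing with it has exactly the d-separation relations of $K$ on $W$.*

Condition (C4) is Pearl's single-door criterion [16], with the adjustment set confined to the dataset of the cause. Conditions (C3) and (C4) do not mention the overlaps, which gives the following.

**Corollary (rings suffice).** *If some design on $n$ datasets can certify such a $K$, then so can the design $V_r=W_r\cup\{z_r,z_{r+1}\}$, with indices modulo $n$.*

### 2.3 Necessity of the conditions

**Theorem 2.2 (separating variables).** *Let $\mathbf V=L\cup R$ with $L\cap R=\{z\}$, and let every $V_r$ lie in $L$ or in $R$. Every structure $H$ agrees with one whose PAG has no edge between $L\setminus\{z\}$ and $R\setminus\{z\}$.*

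*Proof.* Join $H_L$ and $H_R$ at $z$. A path between two nodes on one side stays on that side. The result is therefore acyclic, has the same ancestor relations within each side, and agrees with $H$.

Suppose it has an inducing path, relative to $\mathbf V$, between $a\in L\setminus\{z\}$ and $b\in R\setminus\{z\}$. Let $c\in R$ be the observed interior node nearest to $b$. It is a collider, so either $b\to c$ or $b,c$ have a hidden common parent. By (F3), $c$ is not an ancestor of $b$. Hence $c\leadsto a$, and so $c\leadsto z$. The same argument at the other end gives $z\leadsto b$. Thus $c\leadsto b$, a contradiction. $\square$

*Proof of necessity in Theorem 2.1.* Adding private variables does not affect (C1)–(C4). Let $H$ certify $K$. Replacing $H$ by $H_{\mathbf V}$, we may assume that its hidden nodes are roots, so that $K$ is a subgraph of $H$.

**(C1).** Suppose the design is disconnected. Take an edge $u\to v$ of $K$. Let $L$ be the variables in the component of $u$, and $R$ the rest. The disjoint union of $H_L$ and $H_R$ agrees with $H$, so $v\in L$. In this union, replace $u\to v$ by $u\to z\to v$ for some $z\in R$. The two parts meet only in $z$, so the result is acyclic and still agrees with $H$. But $u$ is no longer a direct cause of $v$.

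**(C2).** Suppose $z$ separates datasets $r$ and $s$ that contain targets. By (C1), $z$ is shared, so it is not a target. Let $L$ consist of $z$ and the variables of the datasets joined to $r$ without $z$. Let $R$ consist of $z$ and all remaining variables. Some edge of $K$ crosses between these sets, contrary to Theorem 2.2.

**(C3).** Suppose (C3) fails for $u,v$. For each $r$, the graph $K$ has an inducing path $P_r$ between them relative to $W_r$. If one is an ancestor of the other in $K$, say $u\leadsto v$, add $u\to v$ to $H$. In this case each $P_r$ points into $v$, by acyclicity. Otherwise add a hidden common parent of $u$ and $v$. In this case each $P_r$ points into both ends.

Ancestor relations among the old nodes are unchanged. Suppose a d-connecting path for a statement within $V_r$ uses the addition. Substituting $P_r$ gives an admissible walk in $H$: the interior non-colliders of $P_r$ lie outside $V_r$, its colliders are ancestors of $u$ or $v$, and neither $u$ nor $v$ changes from a collider to a non-collider. So the enlarged structure agrees with $H$, although $u$ and $v$ are adjacent in its PAG.

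**(C4).** Among the edges that fail (C4), choose $u\to v$ with $u$ as late as possible in a topological order of $K$. Put $A=W_{\delta(u)}$. In $K$ with this edge deleted, there is an inducing path $P$ from $u$ to $v$ relative to $A$. Its colliders are ancestors of $v$ in $K$, and it points into $v$.

We claim that it also points into $u$. Suppose it begins with $u\to m$. Then $m$ is a proper ancestor of $v$, and the remainder $P_m$ is an inducing path in $K$ between $m$ and $v$ relative to $A$. Because of the path $m\leftarrow u\to v$, any separating set supplied for $m,v$ by (C3) or (C4) contains $u$, and so lies in $A$. Thus $m,v$ cannot be nonadjacent, and $m\to v$ is an edge. This edge satisfies (C4) by the choice of $u$, so $m\in A$. Then $m$ is a collider on $P$. So $P_m$ does not use $m\to v$, and it remains inducing when that edge is deleted. This contradicts (C4) for $m\to v$ and proves the claim.

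Form $H^\circ$ from $H$ by transferring the parents of $u$ to a new hidden node $h$, adding $h\to u$, and replacing $u\to v$ by $h\to v$. In $H^\circ$, $u$ is not a direct cause of $v$. It remains to show that $H^\circ$ agrees with $H$.

Given an open walk in $H$ for a conditioning set $Z$, replace each edge $p\to u$ by $p\to h\to u$, and each edge $u\to v$ by $u\leftarrow h\to v$. If $u\notin Z$, shorten every resulting $h\to u\leftarrow h$ to $h$. This yields an open walk in $H^\circ$.

Conversely, take a d-connecting path in $H^\circ$ for a statement within one dataset, and contract $h$ into $u$. The resulting walk in $H$ is admissible unless $u\in Z$ and the path used $p\to h\to v$. In that case the dataset is $\delta(u)$, because $u$ is private. Substituting $P$ for $u\to v$ makes $u$ a collider and gives an admissible walk. $\square$

### 2.4 Sufficiency of the conditions

Assume (C1)–(C4). We will give each target a descendant, its *copy*, in every relevant dataset. No dataset contains both a target and a copy elsewhere, so the connection between them must itself be entailed. For this we use cycles of overlaps. One dataset reports many treks between two of its shared variables. The other datasets on a cycle report that all such treks pass through variables of their own. A rigid pattern of dependences then determines how the two reports match.

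Fix a dataset containing a target, and let $T$ be the set of datasets that no variable separates from it. By (C2), $T$ includes every dataset with a target, so $|T|\ge2$. Let $S$ be the set of shared variables that occur in members of $T$.

**Lemma 2.3 (scaffold).** *There is a rooted tree on $S$, and for each tree edge $e$ an* owner *$o(e)\in T$ containing both its ends, with the following properties.*

1. *For each $r\in T$, the set $S\cap V_r$ lies on a downward path with distinct ends $p_r,q_r\in V_r$, where $p_r$ is the upper end. Write $E_r$ for the edges of this path.*
2. *The graph on $T$ that links $r$ to $o(e)$ whenever $e\in E_r$ is connected.*

*Proof.* First, any $r,s\in T$ are joined without any given $z$ through members of $T$. Take a shortest sequence joining them without $z$. Its linking variables are distinct. For any dataset $d$ on it and any variable $y$, one of the two parts of the sequence at $d$ avoids $y$. So $d$ is joined without $y$ to $r$ or to $s$, and hence $d\in T$.

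It follows that each member of $T$ contains at least two variables of $S$. It also follows that the graph on $S$ joining variables measured together in a member of $T$ is connected. Take a depth-first search tree of this graph and choose any owners. Adjacent vertices are comparable in such a tree, which proves (1). Note that $e\in E_{o(e)}$.

Color the members of $T$ by their components in the graph of (2), and give each tree edge the color of its owner. All edges of $E_r$ have the color of $r$. If there are two colors, then some $z\in S$ meets edges of different colors. Define the *type* of $y\in S\setminus\{z\}$ to be the color of the first edge on the tree path from $z$ to $y$.

For $r\in T$, all variables of $(S\cap V_r)\setminus\{z\}$ have one type: either the path $E_r$ lies in one branch at $z$, or it contains $z$ and the type is the color of $r$. Members of $T$ joined without $z$ therefore have the same type. But the owners of two differently colored edges at $z$ have different types, a contradiction. $\square$

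For each target $w$ and each $r\in T$, put $w^r=w$ if $r=\delta(w)$. Otherwise let $w^r$ be a new private variable of dataset $r$. The targets and these copies form the *core* $C=\{c_1,\dots,c_k\}$.

Choose distinct even integers $M_e\ge 2k+4$, one for each tree edge. Let the $Q_e$ be disjoint cycles of odd lengths $N_e=3M_e+3$. Choose $F_{e,c_j}\subset Q_e$ so that its successive gaps around the cycle are
$$1,\ \underbrace{3,\dots,3}_{j},\ 2,\ \underbrace{3,\dots,3}_{M_e-j}.$$
Let $I_e$ consist of the *frame indices* $Q_e$ and the *core indices* $(e,c)$ for $c\in C$. Two indices *clash* if they are consecutive on some $Q_e$, or if one is $(e,c)$ and the other lies in $Q_e\setminus F_{e,c}$. Distinct indices that do not clash are *compatible*.

**Lemma 2.4 (rigidity).** *Let $I$ be a union of some of the sets $I_e$. Suppose $f:I\to I$ sends every compatible pair that includes a frame index to a compatible pair. Then $f$ permutes each $Q_e\subset I$ and fixes every core index.*

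*Proof.* A pairwise compatible subset of $Q_e$ has at most $(N_e-1)/2$ elements. A pairwise compatible subset of $I_e$ containing a core index has at most $k+M_e+2<(N_e-1)/2$. Every frame index lies in a pairwise compatible set of $\sum_e(N_e-1)/2$ frame indices. Hence $f$ maps frame indices to frame indices.

The compatibility graph on the frame indices is the complement of a disjoint union of odd cycles. Its chromatic number is $\sum_e(N_e+1)/2$, and deleting any vertex lowers it. So $f$ is onto this graph, and is an automorphism of it. The cycle lengths differ, so $f$ rotates or reflects each $Q_e$.

The index $f(e,c)$ is thus compatible with all of $f(F_{e,c})$ and with all of every other cycle. No index in $I_d$ is compatible with all of $Q_d$, so $f(e,c)\in I_e$. Every element of $Q_e$ equals or is next to an element of $f(F_{e,c})$, so $f(e,c)$ is a core index $(e,b)$. Then $f(F_{e,c})\subseteq F_{e,b}$, and equality holds because the sizes are equal. The shorter run of gaps of size 3 in $F_{e,c_j}$ has length $j$, and rotations and reflections preserve this length. Hence $b=c$. $\square$

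To *mark* a variable $u$ in a dataset is to add two private variables $u',u''$ to that dataset, each a root whose only child is $u$. The structure $H$ is built as follows.

1. **Shared variables.** Direct the tree on $S$ away from its root $\rho$.
2. **Core.** Include $K$. Fix a spanning tree of the graph in Lemma 2.3(2). For each target $w$, direct this tree away from $\delta(w)$, and add a *copy edge* $w^r\to w^s$ for each arc from $r$ to $s$.
3. **Upper variables.** For each tree edge $e$ and $i\in I_e$, add private variables $\tau_i,\bar\tau_i$ to dataset $o(e)$, with $\tau_i\to\bar\tau_i\to\rho$. Add $c\to\tau_{(e,c)}$ for each $c\in C$.
4. **Lower variables.** For each $r\in T$, each $e=(a\to b)\in E_r$ and each $i\in I_e$, add private variables $\lambda^r_i,\bar\lambda^r_i$ to dataset $r$, with $\tau_i\to\lambda_i^r\to\bar\lambda_i^r\to b$.
5. **Ties.** For each clashing pair $i,j\in I_e$, add a private root to dataset $o(e)$, with children $\tau_i$ and $\tau_j$.
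6. **Marks.** In each member of $T$, mark its variables from $S$, its core variables, and the variables it received in Steps 3 and 4. Its other original variables stay isolated.
7. **Other datasets.** By (C1), each variable lying in no member of $T$ has a finite distance from $S$, where jointly measured variables are at distance one. For each such original variable $y$ at distance at least two, choose a jointly measured $y^-$ closer to $S$. Add $y\to y^-$, and mark $y$ in a dataset containing both.

We call the barred variables *buffers*; "upper" and "lower" refer to the unbarred ones. The graph $H$ is acyclic and has no hidden nodes. Step 7 produces a forest with no edge to the rest of $H$.

Fix any structure $G$ that agrees with $H$. For the rest of this subsection, **paths and $\leadsto$ refer to $G$ unless another graph is named.**

**Lemma 2.5 (marks).** *Within any one dataset, the following hold.*

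- **(a)** *If $u$ is marked and $u\leadsto y$, then $u\leadsto y$ in $H$.*
- **(b)** *If $u$ is marked, there is a trek from $u'$ into $u$ that meets no variable marked in this dataset before its last node.*
- **(c)** *Let $Z$ consist of marked variables, and suppose $z'\perp y\mid Z$ for every $z\in Z$. Then every directed path from an ancestor of $Z$ to $y$ meets $Z$. Moreover, $u\leadsto y$ for each $u\in Z$ that has a directed path to $y$ in $H$ avoiding $Z\setminus\{u\}$.*
- **(d)** *If $\bar u$ is the buffer of $u$, $y\in S$, and $\bar u\leadsto y$ in $H$, then $u\leadsto y$.*

*Proof.* (a) If $y$ is not a descendant of $u$ in $H$, then a mark of $u$ different from $y$ is dependent on $u$ and independent of $y$. This excludes $u\leadsto y$.

(b) Take a trek from $u'$ to $u$. By (a), $u$ is not an ancestor of $u'$, so $u$ occurs only at the end and the trek points into it. Any other marked variable on the trek is dependent on $u'$, and so is a proper descendant of $u$ in $H$. By (a), it is an ancestor of neither end, which is impossible.

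(c) Suppose a directed path from an ancestor $h$ of $Z$ to $y$ avoids $Z$. Follow a directed path from $h$ until it first meets $Z$, at $z$. These two paths and the trek of (b) form a walk from $z'$ to $y$ that is open given $Z$, a contradiction.

For the second assertion, $u'$ and $y$ are d-connected given $Z\setminus\{u\}$ in $H$, and hence in $G$. Take an open walk. It is not open given $Z$, so it contains $u$. Consider the last occurrence on it of a member $z$ of $Z$. The remainder of the walk is a trek. If that trek pointed into $z$, then (b) would d-connect $z'$ and $y$ given $Z$. So it is a directed path from $z$ to $y$. This occurrence of $z$ is then a non-collider, which forces $z=u$.

(d) By (F5) and (c) with $Z=\{u\}$, we have $u\leadsto\bar u$. The only parents of $\bar u$ in $H$ are $u$ and its own marks, so $\bar u'\perp y\mid\{u,\bar u\}$. A trek from $\bar u'$ to $y$ exists, and must therefore contain $u$ or $\bar u$. It cannot contain $u$, which is independent of $\bar u'$. By (a), $\bar u$ is not an ancestor of $\bar u'$, so $\bar u\leadsto y$. $\square$

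**Lemma 2.6 (matching).** *Let $r\in T$, $e\in E_r$ and $c\in C$, and put $i=(e,c)$. Then $\tau_i\leadsto\lambda_i^r$. Moreover, every core variable $x\in V_r$ with $x\leadsto\lambda_i^r$ satisfies $x\leadsto\tau_i$.*

*Proof.* For a tree edge $d=(a\to b)$, put $Z_d=\{a\}\cup\{\tau_j:j\in I_d\}$. The nodes of $H$ that reach $b$ avoiding $Z_d$ are $b$, the lower variables indexed by $I_d$, their buffers, and the marks of all these. So (F5) lets us apply Lemma 2.5(c) in dataset $o(d)$. Together with Lemma 2.5(d), this gives:

> $(*)$ We have $a\leadsto b$. Every member of $Z_d$ is an ancestor of $a$. Every directed path from an ancestor of $a$ to $b$ meets $Z_d$.

Let $I=\bigcup_{d\in E_r}I_d$, and let $\lambda$ be a lower variable of dataset $r$. We claim that every directed path from an ancestor of $p_r$ to $\lambda$ contains some $\tau_j$ with $j\in I$.

Write the path $E_r$ as $p_r=v_0,\dots,v_m=q_r$. By Lemma 2.5(d), $\lambda\leadsto v_m$. By Lemma 2.5(a), neither of $\lambda,v_0$ is an ancestor of the other. Choose the least $t$ with $\lambda\leadsto v_t$, so that $t\ge1$, and extend the given path to $v_t$. By $(*)$, the extended path meets $Z_d$ for $d=(v_{t-1}\to v_t)$. The meeting point is an ancestor of $v_{t-1}$, so it precedes $\lambda$, by the choice of $t$. It is not $v_{t-1}$, since that would give $v_0\leadsto\lambda$. This proves the claim.

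Each $\lambda_j^r$ is dependent on $p_r$. So we can choose $f:I\to I$ with $\tau_{f(j)}\leadsto\lambda_j^r$ for all $j$. If $j,l$ are compatible and one is a frame index, then $\lambda_j^r$ and $\lambda_l^r$ are independent by construction. Hence $\tau_{f(j)}$ and $\tau_{f(l)}$ have no common ancestor in $G$. Upper variables with clashing indices are jointly measured and dependent, so $f(j)$ and $f(l)$ are compatible. Lemma 2.4 therefore applies to every choice of $f$. Thus $\tau_i$ is an ancestor of $\lambda_i^r$, and no other upper variable indexed by $I$ is.

Now let $x$ be as in the statement. It has a common ancestor $h$ with $p_r$. A directed path from $h$ through $x$ to $\lambda_i^r$ must contain $\tau_i$, so it suffices to exclude $\tau_i\leadsto x$. Choose $j\in Q_e\setminus F_{e,c}$. Then $\tau_i$ and $\tau_j$ are dependent. Since $f$ permutes $Q_e$, we have $\tau_j\leadsto\lambda_l^r$ for some frame index $l$. If $\tau_i\leadsto x$, then $x$ and $\lambda^r_l$ would be dependent, whereas they are independent in $H$. $\square$

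**Lemma 2.7 (copies).** *For every target $w$ and every $s\in T$, we have $w\leadsto w^s$. If a target $t$ is not a descendant of $w$ in $K$, then every trek between $t$ and $w^s$ contains $w$. Finally, every target is an ancestor of every member of $S$.*

*Proof.* Consider a copy edge $c\to d$, where $c=w^r$ and $d=w^s$. One of $r,s$ owns a tree edge $e$ that lies on the path of the other. For a core variable $x$, define $g_r(x)\in V_r$ and $g_s(x)\in V_s$ by taking the upper variable with index $(e,x)$ in the owner, and the lower variable with that index in the other dataset. By Lemma 2.6, a core variable of $V_r$ that is an ancestor of $g_r(x)$ is also an ancestor of $g_s(x)$. The same holds with $r$ and $s$ exchanged.

In $H$, the nodes that reach $g_r(x)$ or $g_s(x)$ avoiding $x$ are among those two variables, their marks and their ties. When $x=d$ and we avoid $c$ instead, only $d$ and its marks are added. So (F5) gives
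$$c'\perp g_r(c)\mid c,\qquad c'\perp g_r(d)\mid c,\qquad d'\perp g_s(d)\mid d,$$
$$g_s(c)\perp g_s(d)\mid d,\qquad t^r\perp g_r(d)\mid c\quad\text{for targets }t\ne w.$$
Each statement lies within one dataset, and so holds in $G$.

By the first line and Lemma 2.5(c), $c$ is an ancestor of $g_r(c)$ and $g_r(d)$, and hence of $g_s(c)$ and $g_s(d)$. Likewise $d$ is an ancestor of $g_s(d)$, and hence of $g_r(d)$. The trek with source $c$ between $g_s(c)$ and $g_s(d)$ must contain $d$. So $c\leadsto d$, and following copy edges proves the first assertion.

For the second, take a trek between $t$ and $d$. Extend it by directed paths $t\leadsto t^r$ and $d\leadsto g_r(d)$. The extended trek must contain $c$. The second extension avoids $c$ by acyclicity. The first avoids $c$ by Lemma 2.5(a), because $c$ is not an ancestor of $t^r$ in $H$. So the original trek contains $c$. Truncate it there and repeat until $w$ is reached.

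For the last assertion, let $e$ be a tree edge at $\rho$ and put $x=w^{o(e)}$. As above, Lemma 2.5(c) gives $x\leadsto\tau_{(e,x)}$. By $(*)$, $w\leadsto x\leadsto\tau_{(e,x)}\leadsto\rho$, and $\rho$ is an ancestor of all of $S$. $\square$

*Proof of sufficiency in Theorem 2.1.* If $u\leadsto v$ for targets $u,v$, then $u\leadsto v^{\delta(u)}$, and Lemma 2.5(a) shows that $u\leadsto v$ in $K$. Consequently, a directed path from $v$ to $v^r$ avoids $W_r\setminus\{v\}$: a target of $W_r$ on it would be both a descendant and an ancestor of $v$ in $K$.

**Nonadjacent targets.** Let $u,v$ be nonadjacent in $K$. By (C3), some $Z\subseteq W_r$ d-separates them in $K$, and we may take $r\in T$. The ancestors of $Z\cup\{u^r,v^r\}$ in $H$ form an ancestral subgraph of $K$, together with pendant paths of copies and with marks, which are leaves. Hence $u^r\perp v^r\mid Z$ in $H$, and so in $G$. An open walk between $u$ and $v$ in $G$ would extend to one between $u^r$ and $v^r$. Therefore $u\perp v\mid Z$ in $G$.

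**No confounding.** Let $u\to v$ be an edge of $K$, let $K^-$ be $K$ without it, and put $r=\delta(u)$. By (C4) and (F2), some set $Z\subseteq W_r$ of proper ancestors of $v$ in $K$ d-separates $u$ and $v$ in $K^-$. We claim that
$$u'\perp v^r\mid Z\cup\{u\}.$$
A d-connecting path in $H$ would have $u$ as a collider and would continue within $K^-$ to $v$. Its colliders would be ancestors of $Z\cup\{u\}$ in $K^-$, since that set contains no descendant of $v$. The part from $u$ to $v$ would then be admissible given $Z$ in $K^-$. This is impossible, and the claim follows.

Suppose $G$ had a collider-free path between $u$ and $v$ that points into $u$ and has no interior target. Joining it to the trek of Lemma 2.5(b) and to a directed path $v\leadsto v^r$ would contradict the claim.

Thus every collider-free path between two targets with no interior target is directed, and follows an edge of $K$. By (F4), these paths define a subgraph $K_G$ of $K$ with the same d-separation relations on $W$ as $G$.

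**Every edge occurs.** Keep $u,v,r,Z$ as above. The variables $u$ and $v^r$ are d-connected given $Z$ in $H$, so $G$ has an open walk between them. Its final trek starts in $Z\cup\{u\}$, and so contains $v$ by Lemma 2.7. Hence $u$ and $v$ are d-connected given $Z$ in $G$. This would be impossible if $K_G\subseteq K^-$. Therefore $K_G=K$.

**Every edge is direct.** It remains to exclude $u\leadsto z\leadsto v$ with $u,v\in W$ and $z\in\mathbf V\setminus W$. By acyclicity, $u\ne v$.

Suppose first that $z\in V_r$ with $r\in T$. Then $z$ is a proper ancestor of $v^r$. If $z$ is marked, Lemma 2.5(a) shows that the same holds in $H$. But all marked proper ancestors of $v^r$ in $H$ that lie in $V_r$ are targets. So $z$ is unmarked, and hence is a root of $H$. It is dependent on both $u^r$ and $v^r$, so it is an ancestor of both in $H$. It must therefore be a mark of a target $w$ with $w\leadsto u$ in $K$. Since $K_G=K$, we obtain $w\leadsto u\leadsto z$, contrary to Lemma 2.5(a).

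Suppose instead that $z$ lies in no member of $T$. Lemma 2.5(c) gives $y\leadsto y^-$ for every edge $y\to y^-$ of Step 7. So $z$, whether an original variable or a mark, is dependent in $G$ on some variable $y_1$ at distance one from $S$. This $y_1$ is measured jointly with some $s\in S$ and is independent of it. But $z\leadsto v\leadsto s$ by Lemma 2.7, a contradiction.

Hence $H$ certifies $K$, and $G$ has the d-separation relations of $K$ on $W$. The size bound is checked below. $\square$

### 2.5 Complexity of the criterion

Conditions (C1) and (C2) are connectivity tests. By (F2), conditions (C3) and (C4) need at most one d-separation test for each pair of targets and each dataset. The criterion can therefore be checked in polynomial time, before any data are collected.

In the construction, $k\le n|W|$, and every $N_e$ can be chosen of order $n|W|+|S|$. Each tree edge contributes $O(nN_e+N_e^2)$ variables, and all other steps contribute $O(n|\mathbf V|)$, where $\mathbf V$ is the original variable set. So $H$ has polynomial size.

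## 3 Examples

### 3.1 Graphs that can be certified

Assume (C1) and (C2), and let $K$ be as in Theorem 2.1.

*Every polytree can be certified, under any assignment of its nodes to datasets.* Deleting an edge disconnects its ends, which gives (C4). The unique path between nonadjacent nodes is blocked by the empty set or by a single node, which gives (C3). For instance, ION can establish a causal chain whose variables all belong to different studies, visiting the studies of a ring in any prescribed order.

*Every $K$ in which the parents of each node lie in one dataset can be certified.* Both conditions follow from the local Markov property. This includes every connected acyclic pattern of arrows running between two datasets, in either direction, even when the two datasets share nothing.

The obstructions are also small. The diamond $u\to a\to v$, $u\to b\to v$ can be certified exactly when $a$ and $b$ are measured together. The triangle $u\to a\to v$, $u\to v$ can be certified exactly when $u$ and $a$ are measured together. No amount of overlap in other variables substitutes for these joint measurements.

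### 3.2 A direct cause at arbitrary distance

Single edges need much less than the general construction. Consider a study of two traits over waves $0,\dots,m$, with
$$V_0=\{a,a',c,x_0,y_0\},\qquad V_{m+1}=\{b,b',b'',x_m,y_m\},$$
$$V_i=\{x_{i-1},y_{i-1},x_i,y_i\}\quad(1\le i\le m).$$
Let the true structure be the polytree
$$b'\to b\leftarrow b'',\qquad a'\to a\leftarrow b\to y_0\leftarrow c,$$
$$a\to x_0\to\cdots\to x_m,\qquad y_0\to\cdots\to y_m.$$
Here $a$ might be a biomarker recorded only at the start, and $b$ a lifelong trait recorded only at the end.

**Theorem 3.1 (arbitrary distance).** *For every $m\ge1$, $b$ is a direct cause of $a$ in every structure that agrees with this one.*

*Proof.* Work in any agreeing structure. Say that $u$ *guards* $v$ if $u\leadsto v$ and every directed path from an ancestor of $u$ to $v$ contains $u$. This relation is transitive. If $u$ d-separates dependent variables $t$ and $v$, and is not an ancestor of $t$, then $u$ guards $v$. Indeed, a trek from $t$ to $v$ must enter $u$ by an arrowhead, and a path bypassing $u$ would give an open walk given $u$.

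The independence of $a'$ and $y_0$ shows that neither $a$ nor $x_0$ is an ancestor of $y_0$. The independence of $c$ from $a$ and $x_0$ shows that $y_0$ is an ancestor of neither. Hence $a$ guards $x_0$. Let $h$ be a common ancestor of $a$ and $y_0$.

We show by induction that $x_0$ guards $x_i$, that $y_0$ guards $y_i$, and that neither of $x_i,y_i$ is an ancestor of the other. The first two statements follow from the case $i-1$ and the separations $y_{i-1}\perp x_i\mid x_{i-1}$ and $x_{i-1}\perp y_i\mid y_{i-1}$. If $x_i\leadsto y_i$, then a directed path from $h$ through $x_0$ to $y_i$ would contain $y_0$, which is impossible. The reverse case is symmetric.

Since $b'$ and $b''$ are independent, $b$ is not an ancestor of $b'$. So $b$ guards both $x_m$ and $y_m$. It also d-separates them, so it lies on a trek between them with source $h$, and $h\leadsto b$. A directed path from $h$ through $a$ to $x_m$ therefore contains $b$. If $a\leadsto b$, then a directed path from $h$ through $a$ to $y_m$ would contain $y_0$, which is impossible. Thus $b\leadsto a$.

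No observed variable lies between them. The $x_i$ are proper descendants of $a$. The $y_i$ and $c$ are not ancestors of $a$. The variables $b',b''$ are not descendants of $b$. Finally, $b\leadsto a'$ would make $a'$ dependent on $y_0$ through $h$. $\square$

## 4 Conclusion

We have characterized the connected causal graphs, spread over the private variables of several datasets, that a pattern of overlaps can establish. Connectedness alone does not suffice, since a single separating variable prevents any adjacency from being entailed across it. Once such variables are absent, a ring of one-variable overlaps can certify as much as any design. The remaining limits depend only on which targets are measured together.

The theorem describes what some outcome of the studies can entail, given exact independence information and no selection bias. It does not say that typical structures are certified, and the dependences it uses may be weak in finite samples. Two questions remain open: how few additional private variables are needed, and what the criterion becomes when the targets may themselves be shared.

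## References

[1] R. E. Tillman, D. Danks, and C. Glymour. Integrating locally learned causal structures with overlapping variables. In *Advances in Neural Information Processing Systems 21*, 2008.

[2] R. E. Tillman and P. Spirtes. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. In *Proceedings of AISTATS*, 2011.

[3] S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, 16:2147–2205, 2015.

[4] P. Nair, P. Bhandari, M. Abavisani, S. Plis, and D. Danks. ION-C: Integration of overlapping networks via constraints. arXiv:2411.04243, 2024.

[5] D. Danks. Learning the causal structure of overlapping variable sets. In *Discovery Science*, pages 178–191. Springer, 2002.

[6] I. Tsamardinos, S. Triantafillou, and V. Lagani. Towards integrative causal analysis of heterogeneous data sets and studies. *Journal of Machine Learning Research*, 13:1097–1157, 2012.

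[7] D. Schkoda, P. M. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625, 2024.

[8] C. Mayo-Wilson. The limits of piecemeal causal inference. *The British Journal for the Philosophy of Science*, 65:213–249, 2014.

[9] C. Budroni, N. Miklin, and R. Chaves. Indistinguishability of causal relations from limited marginals. arXiv:1607.08540, 2016.

[10] S. Mani, P. Spirtes, and G. F. Cooper. A theoretical study of Y structures for causal discovery. In *Proceedings of UAI*, 2006.

[11] T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. In *Proceedings of UAI*, 2011.

[12] P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

[13] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

[14] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8:817–840, 2002.

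[15] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*, 1990.

[16] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.
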